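# Which Alignment Does Deep Domain Adaptation Learn? Rigidity and Tearing in a Noisy Joint Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep domain adaptation encodes two domains into a joint space, matches the code distributions, and often asks two decoders to reconstruct the inputs. Every measure-preserving bijection between the domains solves this problem equally well. We show that this degeneracy disappears when the codes carry Gaussian noise and pay for their information, as in a variational autoencoder with a learned prior. For arbitrary measurable encoders and decoders, the excess loss bounds the Gromov–Wasserstein distortion of the learned translator. If the domains are views of one asymmetric manifold, with strain $\kappa$, then minimizing the loss at reconstruction weight $\theta$ recovers the true correspondence with error $O(\theta^{-1/2}+\kappa^2\theta^{1/2})$. The best weight gives error $O(\kappa)$, which is optimal in dimension at least two. The threshold $\theta\asymp\kappa^{-4}$ is sharp: beyond it, all near-minimizers may flip almost every label. Under exact matching we also determine the limit $\theta\to\infty$ for arbitrary pairs of domains. There the objective pairs points by likelihood rank.

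## 1 Introduction

Unsupervised domain adaptation transfers a predictor from a labeled source domain to an unlabeled target domain. Deep methods do so by making the two domains indistinguishable in a joint space [2]. Le, Nguyen, Ho, Bui and Phung [1] bounded the transfer loss by a distribution gap plus a labeling discrepancy. From the first term they derived an objective with two untied encoders, two reconstruction terms and a divergence between the codes. This objective leaves the second term uncontrolled, because many bijections close the gap and most of them mismatch the labels. They suggested that reconstruction helps by preserving the geometry of the domains. In one experiment, accuracy rose and then fell as the reconstruction weight grew.

Later work showed that matching and invertibility cannot distinguish the right translator from its compositions with measure-preserving maps [3, 4]. Recovery theorems therefore restrict the translator to linear maps [5] or optimal transport maps [6], use several matched pairs of distributions [7], or combine a sparse Jacobian with an aligned pair [8]. Another approach penalizes the distortion of distances explicitly [9, 10]. The closest result of this kind is due to Syrota et al. [11]. For exactly isometric domains without symmetries, they prove that the Gromov–Wasserstein objective identifies the correspondence and is consistent, without a rate.

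For a single domain, Kato et al. [12] and Nakagawa et al. [13] found that rate–distortion training favors isometric codes. That observation underlies this paper. Their derivations Taylor-expand a smooth decoder and optimize its Jacobian pointwise. This cannot settle the alignment question, because an encoder may tear the data into pieces and rearrange them while remaining isometric almost everywhere.

In this paper we add code noise and a rate term to the objective of [1] and analyze it over all measurable maps. The main result is a rigidity inequality: small excess loss forces the translator to preserve geodesic distances, although the loss never compares two data points. This yields recovery of nonlinear, approximately isometric correspondences with no pairs, no target labels and no restriction on the networks. We then show that a large reconstruction weight makes tearing profitable, locate the threshold, and identify what is learned in the limit.

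## 2 Main Results

For $a\in\{s,t\}$, the data space $\mathcal X^a$ is a smooth, compact, connected, $d$-dimensional submanifold of a Euclidean space, without boundary. It has geodesic distance $d_a$ and a measurable nearest-point map $\pi_a$. The distribution $\mathbb P^a$ has a smooth positive density $p_a$ with respect to volume, with entropy $h_a$.

- **(A.1)** Each $\mathcal X^a$ has reach at least $1/\Lambda$ and volume at most $\Lambda$, and $\log p_a$ is $\Lambda$-Lipschitz.

The joint space is $\mathbb R^m$ with $m\ge d$. The encoders $G_a:\mathcal X^a\to\mathbb R^m$ and the decoders $F_a$, which map into the ambient spaces, are arbitrary measurable maps. Let $X_a\sim\mathbb P^a$, and let $N$ be independent standard Gaussian noise with density $\gamma$. Write $\nu_a$ for the law of $G_aX_a$ and $\mu_a$ for the density of $W_a=G_aX_a+N$. The objective is

$$
\mathcal L=\sum_{a\in\{s,t\}}\Big(\theta\,\mathbb E|X_a-F_aW_a|^2+I(X_a;W_a)\Big)+\alpha D(\nu_s,\nu_t),\qquad \theta=\frac1{2\delta^2},\tag{1}
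$$

where $I$ is mutual information and $\alpha>0$. The length $\delta$ is the resolution of the autoencoders.

- **(A.2)** $D(\nu,\nu)=0$ and $D(\nu_s,\nu_t)\ge\Lambda^{-1}\int(\sqrt{\mu_s}-\sqrt{\mu_t})^2$.

This covers total variation, Kullback–Leibler, the Wasserstein costs $\mathrm{WS}_1$ and $\mathrm{WS}_2^2$, and the hard constraint $\nu_s=\nu_t$. It also covers the Jensen–Shannon divergence $\mathrm{JS}(\mu_s,\mu_t)$. With that choice and $\alpha=2$, (1) is, up to a constant, the sum of two negative evidence lower bounds with one optimized shared prior. Unit code noise is used in UNIT [14], and learned priors are standard in neural compression [15].

The learned *translator* from target to source is
$$T(y)=\pi_sF_s(G_ty+N),$$
with fresh noise at each call. An *$\varepsilon$-minimizer* is a choice of the four maps with $\mathcal L\le\inf\mathcal L+\varepsilon$. Constants $c,C>0$ depend only on the dimensions, $\Lambda$ and $\alpha$, and under (A.3) below also on $(\Omega,\rho)$. We always assume $\delta\le c$. All proofs are in the supplementary material.

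### 2.1 Excess loss and the geometry of the translator

Define the *excess loss* $\mathcal E=\mathcal L-h_s-h_t+d\log(2\pi\delta^2)$. We start from a manifold form of Shannon's lower bound [16].

**Proposition 1.** Under (A.1) and (A.2), $\mathcal E\ge-C\delta^2$.

Put $\eta=\max(\mathcal E,0)+\delta^2$. The next theorem assumes no correspondence between the domains.

**Theorem 2 (rigidity).** Assume (A.1) and (A.2), and let $Y,Y'\sim\mathbb P^t$ be independent. All measurable encoders and decoders satisfy

$$\mathbb E\,\big|d_s(TY,TY')-d_t(Y,Y')\big|\le C\eta/\delta,\tag{2}$$

$$\mathrm{WS}_1\big(\mathrm{law}(TY),\mathbb P^s\big)+\mathbb E\,\big|\log p_s(TY)-\log p_t(Y)\big|\le C\sqrt\eta.\tag{3}$$

**Remark 3.** The factor $1/\delta$ is necessary. Section 3 gives a torn translator with distortion of order one and excess $O(\delta)$.

### 2.2 Recovery of the true correspondence

Suppose now that the domains are two views of a shared content.

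- **(A.3)** The content has a smooth positive density $\rho$ on a smooth, compact, connected submanifold $\Omega\subset\mathbb R^m$ without boundary. The identity is the only $\rho$-preserving isometry of $(\Omega,d_\Omega)$. Moreover $\mathbb P^a=(\varphi_a)_\#\rho$, where $\varphi_a:\Omega\to\mathcal X^a$ is a diffeomorphism with $\|\varphi_a\|_{C^3}\le\Lambda$ and $|\varphi_au-\varphi_au'|\ge d_\Omega(u,u')/\Lambda$.

The learner knows none of these objects. By Nash's theorem, $\Omega$ may have any Riemannian metric when $m$ is large. Asymmetry holds for an open dense set of densities [11]. Assumption (A.3) implies (A.1) with a larger constant. The *true correspondence* and the *strain* are

$$T^*=\varphi_s\circ\varphi_t^{-1},\qquad \kappa^2=\sum_a\mathbb E_\rho\|D\varphi_a^{\top}D\varphi_a-I\|^2 .$$

Strain measures stretching and ignores bending, so $T^*$ can be far from linear even when $\kappa=0$.

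**Theorem 4 (recovery).** Under (A.2) and (A.3), every $\varepsilon$-minimizer satisfies

$$\mathbb E\,d_s(TY,T^*Y)\le C\Big(\delta+\frac{\kappa^2+\varepsilon}{\delta}\Big).\tag{4}$$

So the error is small whenever $1\ll\theta\ll\kappa^{-4}$ and $\varepsilon\ll\delta$. This controls the labeling discrepancy left open in [1]. As there, $R^a$ denotes risk and $p^a(\cdot\mid x)$ the label distribution.

**Corollary 5.** Suppose also that labels are drawn from the content by the same rule in both domains, and let $B$ be the right side of (4). If the loss of a source predictor $h$ is $K$-Lipschitz in its input, then $|R^t(h\circ T)-R^s(h)|\le KB$. If $x\mapsto p^s(\cdot\mid x)$ is $K$-Lipschitz in $\|\cdot\|_1$, then $\mathbb E\|p^s(\cdot\mid TY)-p^t(\cdot\mid Y)\|_1\le KB$.

For $\delta=\kappa$ and $\varepsilon\le\kappa^2$, the error is $O(\kappa)$. No method does better.

**Proposition 6.** Fix $(\Omega,\rho)$ with $d\ge2$, and let $\Lambda$ be large enough. For each $\kappa_0\le c$, any rule that computes a translator from $(\mathbb P^s,\mathbb P^t)$ has error at least $c\kappa_0$ on some model satisfying (A.3) with $\kappa\le\kappa_0$.

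Because Theorem 2 allows discontinuous maps, it also applies to networks that memorize their training data.

**Corollary 7.** Assume (A.3) and take $D=\mathrm{JS}(\mu_s,\mu_t)$. Replace each $\mathbb P^a$ in (1) by an empirical measure $\hat{\mathbb P}^a$, and let $r=\max_a\mathrm{WS}_2(\hat{\mathbb P}^a,\mathbb P^a)$. Every $\varepsilon$-minimizer of this empirical objective satisfies

$$\mathbb E_{Y\sim\hat{\mathbb P}^t}\,d_s(TY,T^*Y)\le C\Big(\delta+\frac{\kappa^2+\varepsilon}{\delta}+\frac r{\delta^2}\Big).$$

### 2.3 The limit of large reconstruction weight

Let $q_a$ be the quantile function of $\log p_a(X_a)$, and let $U$ be uniform on $(0,1)$.

**Theorem 8 (likelihood-rank matching).** Fix any two domains satisfying (A.1), with $d\ge2$, and impose the hard constraint $\nu_s=\nu_t$. Then

$$\lim_{\delta\to0}\ \inf\mathcal E=\mathcal E^*:=d\;\mathbb E\log\cosh\frac{q_s(U)-q_t(U)}{d}.$$

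For any sequence of $\varepsilon$-minimizers with $\delta,\varepsilon\to0$, the pair $(\log p_s(TY),\log p_t(Y))$ converges in law to $(q_s(U),q_t(U))$.

In this limit the most likely target points go to the most likely source points, whatever their content. The translation error therefore stays bounded away from zero unless $T^*$ happens to preserve the order of the densities. An arbitrarily small strain can destroy that order.

**Further discussion.** The proofs show that stretching by $\kappa$ costs $O(\kappa^2)$, while a macroscopic tear costs order $\delta$. This parallels Griffith's balance between bulk and surface energy in fracture. Theorem 2 is analogous to rigidity theorems for cracked bodies [17], though it does not use them. Pairing by likelihood rank is reminiscent of constructions for discrete minimum-entropy couplings [18]. The bound (4) improves and then worsens with $\theta$, like the MNIST to MNIST-M experiment in [1]. That experiment used noiseless codes, so the resemblance is only qualitative.

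## 3 A Synthetic Example

We take $\Omega=S^d$ and label each point by the hemisphere containing its content. The source is slightly denser on a northern cap, and the target is slightly denser on the opposite cap. The true correspondence absorbs this difference by a small stretch. A false one cuts out the caps and exchanges them.

**Theorem 9 (the threshold is sharp).** Assume (A.2), and let $m\ge d+1$ and $\beta\in(0,1)$. There are $\rho$, $\Lambda$, $c$ and $C$ such that each $0<\kappa_0\le c$ admits a model satisfying (A.3), with $\kappa\le\kappa_0$, for which the following holds. Let $h$ be the exact source classifier. For every $\varepsilon$-minimizer, the target misclassification rate of $h\circ T$ is

1. at most $C\big(\delta+(\kappa_0^2+\varepsilon)/\delta\big)^{1/2}$;
2. at least $1-\beta$ whenever $\delta+\varepsilon\le c\kappa_0^2$.

On the same pair of domains, accurate optimization thus passes from nearly perfect transfer to nearly complete label reversal as $\theta$ crosses order $\kappa_0^{-4}$.

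## 4 Conclusion

With noisy codes and a rate term, the reconstruction terms decide which alignment is learned. For nearly isometric asymmetric domains they select the true one over a window of weights with a sharp upper end. Under exact matching they select likelihood-rank matching in the limit.

The results concern global near-minimizers, squared error, a learned prior and manifolds without boundary. They do not show that gradient training finds such minimizers. The constants are not explicit, and we do not claim that the sample dependence in Corollary 7 is optimal.

# Supplementary Material

## A Background and proof of Proposition 1

Assumption (A.1) bounds the curvature, the diameter and $|\log p_a|$. We use three standard facts.

**(F1) Reach [19].** If $\mathsf T_x$ is the tangent space at $x$, then $\operatorname{dist}(x'-x,\mathsf T_x)\le\Lambda|x'-x|^2/2$ for all $x,x'\in\mathcal X^a$. On a ball of fixed radius, the manifold is a graph over $u\in\mathsf T_x$ with volume element $1+O(|u|^2)$. Also $d_a(x,x')\le|x-x'|+C|x-x'|^2$, and hence $d_a(\pi_az,x)\le C|z-x|$.

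**(F2) Geodesics.** Let $X,X'\sim\mathbb P^a$ be independent and $\lambda\in[0,1]$. The point at fraction $\lambda$ of their minimizing geodesic has density at most $C$. Indeed, for $\lambda\ge1/2$ the map $\exp_xv\mapsto\exp_x\lambda v$ is injective off the cut locus, with Jacobian at least $c$ by Bishop's comparison theorem. For $\lambda<1/2$, exchange the endpoints. This is the estimate behind the segment inequality [20].

**(F3) Polynomials.** A polynomial of degree at most two that is $O(\chi)$ on half of a fixed ball has coefficients $O(\chi)$.

We may assume $\mathcal L<\infty$. Put $k_\delta(x,z)=(2\pi\delta^2)^{-d/2}e^{-|x-z|^2/2\delta^2}$. We first show that

$$Z_\delta(z):=\int_{\mathcal X^a}k_\delta(x,z)\,dx\le(1+C\delta^2)\exp\big(-\operatorname{dist}(z,\mathcal X^a)^2/4\delta^2\big).\tag{5}$$

Let $x_0=\pi_az$, $l=|z-x_0|$ and $r=|x-x_0|$. Since $z-x_0$ is normal, (F1) gives
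$$|x-z|^2\ge r^2+l^2-\Lambda lr^2\ge l^2/2+r^2-Cr^4 .$$
Also $|x-z|\ge\max(l,r/2)$, so $|x-z|^2\ge l^2/2+r^2/8$. Use the first bound in a small fixed graph chart at $x_0$ and the second outside it. Gaussian integration gives (5).

Define

$$\mathsf R_a(x,w)=\log\frac{p_a(x)\gamma(w-G_ax)}{\mu_a(w)\,k_\delta(x,F_aw)},\qquad \psi(r)=r+e^{-r}-1,\qquad \ell=\log\frac{\mu_s}{\mu_t}.$$

With $\mathcal E_a=\mathbb E\,\mathsf R_a(X_a,W_a)$, we have $\mathcal E=\mathcal E_s+\mathcal E_t+\alpha D$. The conditional density of $X_a$ given $W_a=w$ is $e^{\mathsf R_a}k_\delta(\cdot,F_aw)$. Therefore

$$\mathbb E[e^{-\mathsf R_a}\mid W_a=w]=Z_\delta(F_aw),\qquad \mathcal E_a=\mathbb E\psi(\mathsf R_a)+\mathbb E[1-Z_\delta(F_aW_a)].\tag{6}$$

Since $\psi(r)\ge c\min(1,r^2)$, (5) and (6) give $\mathcal E_a\ge-C\delta^2$. This proves Proposition 1. ∎

It follows that $\mathcal E_s$, $\mathcal E_t$ and $D$ are each at most $C\eta$. Applying the lower bound to the same maps at resolution $\sqrt2\delta$ and subtracting gives

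$$\mathbb E|X_a-F_aW_a|^2\le C\delta^2(1+\eta).\tag{7}$$

Define a pointwise defect and a locally averaged one:

$$\Delta_a(x,w)=\psi(\mathsf R_a(x,w))+\min\{1,\operatorname{dist}(F_aw,\mathcal X^a)^2/\delta^2\}+\min\{1,\ell(w)^2\},$$

$$\xi_a(x,w)=\Delta_a(x,w)+\mathbb E[\Delta_a\mid W_a=w]+\delta^{-d}\,\mathbb E\big[\Delta_a\mathbf 1_{|X_a-x|\le4\delta}\big].$$

We have $(\sqrt{\mu_s}-\sqrt{\mu_t})^2\ge c\mu_a\min(1,\ell^2)$. So (5), (6) and (A.2) give $\mathbb E\Delta_a\le C\eta$. Balls of radius $4\delta$ have mass $O(\delta^d)$, and hence

$$\mathbb E\,\xi_a(X_a,W_a)\le C\eta.\tag{8}$$

## B Local structure of one autoencoder

In this section we drop the index $a$.

**Lemma 10.** For every $K_0$ there is $K$ such that the following holds for every $\tau>0$, with constants that may depend on $K_0$ and $\tau$. Suppose that

$$\delta\le c,\qquad\xi(x_0,w_0)\le c,\qquad|w_0-Gx_0|\le K_0,\qquad|x_0-Fw_0|\le K_0\delta .$$

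Put $\chi=\delta+\sqrt{\xi(x_0,w_0)}$ and
$$\lambda(w)=2\log p(x_0)-2\log\mu(w)+d\log(2\pi\delta^2)-m\log2\pi .$$
Then there are a point $b$ with $B(b,4)\subset B(w_0,K)$ and a linear map $A$ into $\mathbb R^m$, isometric on $\mathsf T_{x_0}$ and zero on its orthogonal complement, such that:

**(i)** For $x\in\mathcal X\cap B(x_0,2\delta)$ outside a set of volume $\tau\delta^d$,
$$Gx=b+A(x-x_0)/\delta+O(\chi).$$

**(ii)** For $w\in B(w_0,K)$ outside a set of volume $\tau$, we have $\ell(w)=O(\chi)$ and
$$Fw=x_0+\delta A^\top(w-b)+O(\delta\chi),\qquad\lambda(w)=|(I-AA^\top)(w-b)|^2+O(\chi).$$

*Proof.* Translate so that $w_0=0$. Use the graph chart $x(u)=x_0+\delta u+O(\delta^2)$ on the ball $B\subset\mathsf T_{x_0}$ of radius 3. Write $g(u)=Gx(u)$ and $f(w)=(Fw-x_0)/\delta$. By the definition of $\mathsf R$,

$$-2\mathsf R(x(u),w)=|w-g(u)|^2-|x(u)-Fw|^2/\delta^2-\lambda(w)+O(\delta).\tag{9}$$

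*Step 1: the encoder is bounded.* Given $W=0$, the coordinate $u$ has density at least $ce^{\mathsf R}$ on $B$. Moreover $e^r\psi(r)\ge c$ for $|r|\ge1$. So $|\mathsf R(x(u),0)|\le1$ on a set $B_1$ with $|B\setminus B_1|\le C\chi^2$. Also $|\mathsf R(x_0,0)|\le1$. Subtracting (9) at $(0,0)$ from (9) at $(u,0)$ gives $|g|\le K_1$ on $B_1$, where $K_1$ depends only on $K_0$. Set $K=K_1+5$ and $B'=B(0,K)$.

*Step 2: a functional equation.* On $B_1\times B'$, the joint density of $(u,W)$ is at least $c\delta^d$. Hence $\int_{B_1\times B'}\Delta\le C\chi^2$.

Fix $\tau'$ small in terms of $\tau$ and $K$. Call $(u,w)$ *good* if $u\in B_1$ and $\Delta\le C'\chi^2$. For $C'$ large and then $c$ small, the other pairs in $B\times B'$ have measure at most $\tau'^2$. At a good pair, $|\mathsf R|$, $|\ell|$ and $\operatorname{dist}(Fw,\mathcal X)/\delta$ are $O(\chi)$. Since $\mu\le1$, (9) also gives $|f(w)|^2\le C\log(1/\delta)$. So at good pairs

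$$|w-g(u)|^2-|u-f(w)|^2-\lambda(w)=O(\chi+\delta|f(w)|).\tag{10}$$

Call $u$ *regular* if $(u,w)$ is good for all $w\in B'$ outside a set of measure $\tau'$. The irregular $u$ have measure at most $\tau'$. Choose regular $u_0,\dots,u_d$ within $1/(10d)$ of the origin and of the vectors of an orthonormal basis, respectively. Let $B_1'$ be the set of $w$ that are good with every $u_i$. Then $|B'\setminus B_1'|\le(d+1)\tau'$.

Put $q(u)=|g(u)|^2-|u|^2$. For a good pair with $w\in B_1'$, subtracting two instances of (10) gives

$$2\langle u-u_0,f(w)\rangle-2\langle g(u)-g(u_0),w\rangle+q(u)-q(u_0)=O(\chi+\delta|f(w)|).\tag{11}$$

Taking $u=u_1,\dots,u_d$ shows that the tangential part of $f$ is bounded on $B_1'$. Applying (F1) to $x_0$ and $\pi Fw$ shows that its normal part is at most $C\chi+C\delta(1+|f|)^2$. This is bounded by the logarithmic estimate. So $f$ is bounded on $B_1'$. Its normal part is therefore $O(\chi)$, and so are the errors in (10) and (11).

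*Step 3: solving the equation.* Define $A$ on $\mathsf T_{x_0}$ by $A(u_i-u_0)=g(u_i)-g(u_0)$, and put $b=g(u_0)-Au_0$. By (11) at $u_1,\dots,u_d$, there is a bounded tangent vector $f_0$ with
$$f(w)=A^\top w+f_0+O(\chi)\qquad\text{on }B_1'.$$

Insert this in (11) for any regular $u$. We obtain an affine function of $w$ that is $O(\chi)$ on at least half of $B'$. By (F3), its linear part gives $g(u)=Au+b+O(\chi)$. Its constant part then shows that
$$2\langle u,f_0\rangle+|Au+b|^2-|u|^2$$
is within $O(\chi)$ of a constant for all regular $u$. A second use of (F3) gives $A^\top A=I+O(\chi)$ and $f_0=-A^\top b+O(\chi)$.

Replace $A$ by its isometric polar factor and extend it by zero. This changes it by $O(\chi)$ and proves the formulas for $G$ and $F$. Substituting them in (10) at $u_0$ gives the formula for $\lambda$. Finally $|b|\le K_1+1$. ∎

## C Proof of Theorem 2

The left sides of (2) and (3) are bounded, so assume $\eta\le1$. We first study the reverse translator $T'x=\pi_tF_t(G_sx+N)$.

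*Step 1: matching a source neighborhood to a target neighborhood.* Draw $(X,W)$ as $(X_s,W_s)$. Then draw $\tilde Y$ from the conditional law of $X_t$ given $W_t=W$. Put $v(y)=\delta^{-2}\mathbb E|F_t(G_ty+N)-y|^2$ and

$$\zeta(x)=\mathbb E\big[\min\{1,\xi_s(X,W)+\xi_t(\tilde Y,W)\}\mid X=x\big],\qquad V(x)=\mathbb E\big[v(\tilde Y)\mathbf 1_{|\ell(W)|\le1}\mid X=x\big].$$

On $\{|\ell|\le1\}$, the density of $(\tilde Y,W)$ is at most $e$ times that of $(X_t,W_t)$. The complementary event has probability $O(\eta)$. So (7) and (8) give

$$\mathbb E\zeta(X)\le C\eta,\qquad\mathbb EV(X)\le C.\tag{12}$$

Call $x$ *intact* if $\zeta(x)\le c_0$, a small constant. Given $X=x$, the event $|W-G_sx|>2\sqrt m$ has probability at most $1/4$. Each of the following has probability at most $1/8$:

- $\min\{1,\xi_s+\xi_t\}>8\zeta(x)$;
- $v(\tilde Y)\mathbf 1_{|\ell|\le1}>8V(x)$;
- $|\mathsf R_t(\tilde Y,W)|\le1$ and $|\tilde Y-F_tW|>K_2\delta$, for a large constant $K_2$.

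The first two bounds are Markov's inequality. For the third, the conditional density of $\tilde Y$ on that event is at most $ek_\delta\le Ce^{-K_2^2/4}k_{\sqrt2\delta}$, and (5) applies.

For intact $x$, choose an outcome $(w,y)$ that avoids all four events. Then $|\mathsf R_s|,|\mathsf R_t|,|\ell|\le1$ there, so $|y-F_tw|\le K_2\delta$ and $v(y)\le8V(x)$. Expanding $\mathsf R_s+\ell-\mathsf R_t=O(1)$ gives

$$|w-G_ty|^2+|x-F_sw|^2/\delta^2\le|w-G_sx|^2+|y-F_tw|^2/\delta^2+C\le C.$$

Thus Lemma 10 applies at both $(x,w)$ and $(y,w)$, with one constant $K_0$ independent of $c_0$. We fix $\tau$ small enough for the uses of (F3) below, and then fix $c_0$. The lemma gives $A_s,b_s,A_t,b_t$ with error parameter $O(\chi(x))$, where $\chi(x)=\delta+\sqrt{\zeta(x)}$.

Since $|G_sx-G_ty|\le2K_0$, the likelihood ratio of the Gaussians centered at these two points has bounded second moment. Cauchy–Schwarz and (F1) yield

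$$\mathbb E\,d_t(T'x,y)\le C\delta\sqrt{v(y)}\le C\delta\sqrt{V(x)}.\tag{13}$$

*Step 2: densities agree.* Let $Q_a(z)=|(I-A_aA_a^\top)(z-b_a)|^2$. Subtracting the two formulas for $\lambda$ shows that
$$2\log\frac{p_s(x)}{p_t(y)}-Q_s+Q_t=O(\chi(x))$$
on most of $B(w,K)$, and so on all of it by (F3). Each $Q_a$ is nonnegative and vanishes at $b_a$. Evaluating at $b_s$ and at $b_t$ gives $|\log p_s(x)-\log p_t(y)|\le C\chi(x)$. Points that are not intact have mass $O(\eta)$, so (12) and (13) give

$$\mathbb E|\log p_s(X)-\log p_t(T'X)|\le C\sqrt\eta.\tag{14}$$

*Step 3: neighboring intact points stay close.* For intact $x$, define
$$\mathcal F_x(z)=y+\delta A_t^\top(z-b_t),\qquad S(x)=\mathcal F_x(b_s).$$
The point $S(x)$ lies in the tangent plane at $y$, within $2K\delta$ of $y$. So it is within $C\delta^2$ of $\mathcal X^t$.

Let $x'$ also be intact, with $d_s(x,x')\le\delta$. Use primes for its data, and put $\bar\chi=\chi(x)+\chi(x')$. The two affine approximations of $G_s$ agree up to $O(\bar\chi)$ on most of $\mathcal X^s\cap B(x',\delta)$. In the graph chart at $x'$, their difference is affine up to $O(\delta)$. By (F3) they agree up to $O(\bar\chi)$ at $x'$ itself. Hence
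$$|b_s'-b_s|\le|x'-x|/\delta+C\bar\chi\le2 .$$

The ball $B(b_s',1)$ therefore lies in both $B(w,K)$ and $B(w',K)$. On most of it, $\mathcal F_x$ and $\mathcal F_{x'}$ both approximate $F_t$. By (F3) they differ by $O(\delta\bar\chi)$ at its center. Since $\mathcal F_x$ is $\delta$-Lipschitz, $|S(x')-S(x)|\le|x'-x|+C\delta\bar\chi$. By (F1) and $\bar\chi\ge\delta$,

$$d_t(\pi_tS(x),\pi_tS(x'))\le d_s(x,x')+C\delta\bar\chi.\tag{15}$$

*Step 4: chaining.* Now let $x,x'$ be arbitrary. Divide their minimizing geodesic into $n=\lceil\operatorname{diam}\mathcal X^s/\delta\rceil$ equal steps, with vertices $x_0,\dots,x_n$. If every vertex is intact, sum (15) and use (13) at both ends. Otherwise use the diameter bound. In either case,

$$\mathbb E\big(d_t(T'x,T'x')-d_s(x,x')\big)_+\le C\delta\big(1+\sqrt{V(x)}+\sqrt{V(x')}\big)+C\sum_{i=0}^n\big(\delta\chi(x_i)+\zeta(x_i)\big).$$

Neither side depends on the choices in Step 1, so those choices need not be measurable. Integrate using (F2) and (12). Since $\eta\ge\delta^2$,

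$$\mathbb E\big(d_t(T'X,T'X')-d_s(X,X')\big)_+\le C(\delta+\sqrt\eta+\eta/\delta)\le C\eta/\delta.\tag{16}$$

*Step 5: both directions.* By (7), the pair $(X,T'X)$ is within $C\delta$ in mean of $(\pi_sF_sW_s,\pi_tF_tW_s)$. Likewise $(TY,Y)$ is within $C\delta$ in mean of the same function of $W_t$. By (A.2), $\|\mu_s-\mu_t\|_1\le C\sqrt\eta$. So the laws of $(X,T'X)$ and $(TY,Y)$ are within $C\sqrt\eta$ in $\mathrm{WS}_1$.

Together with (14), this proves (3). Together with (16), it bounds the negative part of the difference in (2). The positive part is bounded by (16) with the domains exchanged. ∎

## D Proof of Theorem 4 and its consequences

**Lemma 11.** Under (A.3), take $G_a=\varphi_a^{-1}/\delta$ and $F_aw=\varphi_a(\pi_\Omega(\delta w))$, where $\pi_\Omega$ is a nearest-point map. There is a density $\varpi$ on $\mathbb R^m$ such that, for every $x=\varphi_a(u)$,

$$\theta\,\mathbb E|x-F_a(G_ax+N)|^2+\mathrm{KL}\big(\gamma(\cdot-G_ax)\,\|\,\varpi\big)\le-\log p_a(x)-\tfrac d2\log(2\pi\delta^2)+C\|D\varphi_a^\top D\varphi_a(u)-I\|^2+C\delta^2 .$$

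In particular $\inf\mathcal E\le C(\kappa^2+\delta^2)$. Asymmetry is not needed.

*Proof.* Let $\varpi(w)\propto\rho(\pi_\Omega(\delta w))\exp(-\operatorname{dist}(\delta w,\Omega)^2/2\delta^2)$. In tubular coordinates with normal vector $n$, the Jacobian is $1+(\text{linear in }n)+O(|n|^2)$. The region outside a fixed tube contributes an exponentially small amount. So the normalizing constant is $\delta^{-d}(2\pi)^{(m-d)/2}(1+O(\delta^2))$.

Let $\sigma_i$ be the singular values of $D\varphi_a(u)$. Taylor expansion, in which odd Gaussian moments vanish, gives

$$\mathbb E\operatorname{dist}(u+\delta N,\Omega)^2=(m-d)\delta^2+O(\delta^4),\qquad\mathbb E\log\rho(\pi_\Omega(u+\delta N))=\log\rho(u)+O(\delta^2),$$

$$\mathbb E|\varphi_a\pi_\Omega(u+\delta N)-\varphi_au|^2=\delta^2\textstyle\sum_i\sigma_i^2+O(\delta^4).$$

Since $\rho(u)=p_a(x)\prod_i\sigma_i$, the left side of the claim equals
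$$-\log p_a(x)-\tfrac d2\log(2\pi\delta^2)+\sum_i\big(\tfrac12(\sigma_i^2-1)-\log\sigma_i\big)+O(\delta^2).$$
Each summand is at most $C(\sigma_i^2-1)^2$. The last assertion follows because $\nu_s=\nu_t$ and $I(X_a;W_a)$ is at most the mean of the KL term. ∎

**Lemma 12.** Under (A.3), let $U$ and $V$ both have law $\rho$, and let $(U',V')$ be an independent copy of $(U,V)$. Then
$$\mathbb E\,d_\Omega(U,V)\le C\,\mathbb E|d_\Omega(U,U')-d_\Omega(V,V')|.$$

*Proof.* The function $d_\Omega$ is smooth on an open set of pairs of full measure. We first claim that

$$d_\Omega(u,v)\le C\int|d_\Omega(u,z)-d_\Omega(v,z)|\,\rho(dz).\tag{17}$$

Otherwise, along a subsequence of violating pairs, $u_n$ and $v_n$ converge to one point $u$ with a limiting unit direction $\omega$. Fatou's lemma gives $\langle\nabla_1d_\Omega(u,z),\omega\rangle=0$ for almost every $z$. This is false for $z$ near $u$ in directions near $\omega$.

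Suppose the lemma fails. Then there are couplings $(U_n,V_n)$ with mean displacement $e_n>0$ and mean distortion $o(e_n)$. Any weak limit has zero distortion, so it is supported on the graph of a $\rho$-preserving isometry. That isometry is the identity, and hence $e_n\to0$.

Write $V_n=\exp_{U_n}(e_n\omega_n)$ along a minimizing geodesic, so that $\mathbb E|\omega_n|=1$. By (17) and the triangle inequality,
$$d_\Omega(U_n,V_n)\le Ce_n+C\,\mathbb E\big[|d_\Omega(U_n,U_n')-d_\Omega(V_n,V_n')|\ \big|\ U_n,V_n\big].$$
Thus $\mathbb E(|\omega_n|-C)_+\to0$. A subsequence of $(U_n,\omega_n)$ converges in law to some $(U,\omega)$ with $|\omega|\le C$ and $\mathbb E|\omega|=1$.

Equality of the marginals and uniform integrability give $\mathbb E\langle\nabla f(U),\omega\rangle=0$ for every smooth $f$. Fatou's lemma gives, for an independent copy $(U',\omega')$,

$$\langle\nabla_1d_\Omega(U,U'),\omega\rangle+\langle\nabla_2d_\Omega(U,U'),\omega'\rangle=0\quad\text{almost surely}.\tag{18}$$

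Near any given point, use Fubini's theorem to fix $d$ values of $(U',\omega')$ for which (18) holds almost surely, with base points nearby in linearly independent directions. These equations express $\omega$ locally as a smooth function of $U$. So $\omega=v(U)$ for a nonzero smooth vector field $v$.

By continuity, (18) holds for all distinct nearby pairs, so the flow of $v$ consists of isometries. Also $\operatorname{div}(\rho v)=0$, so the flow preserves $\rho$. This contradicts (A.3). ∎

*Proof of Theorem 4.* For independent $U,U'\sim\rho$ we have

$$\mathbb E|d_a(\varphi_aU,\varphi_aU')-d_\Omega(U,U')|\le C\kappa.\tag{19}$$

Indeed, mapping a minimizing geodesic by $\varphi_a$ or $\varphi_a^{-1}$ increases its length by at most $C$ times the integral of the pointwise strain along it. By (F2), that integral has mean $O(\kappa)$.

Put $U=\varphi_t^{-1}Y$. By (3), we can enlarge the probability space to carry $V\sim\rho$ with $\mathbb E\,d_s(\varphi_sV,TY)\le C\sqrt\eta$. By (2) and (19), the pair $(U,V)$ has mean distortion $O(\eta/\delta+\kappa)$. Lemma 12 then gives, for arbitrary encoders and decoders,

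$$\mathbb E\,d_s(TY,T^*Y)\le C(\eta/\delta+\kappa).\tag{20}$$

For an $\varepsilon$-minimizer, Lemma 11 gives $\eta\le C(\delta^2+\kappa^2+\varepsilon)$. Since $\kappa\le\delta+\kappa^2/\delta$, (4) follows. ∎

*Proof of Corollary 5.* The point $T^*Y$, with the label of $Y$, is distributed as a labeled source example. Also $p^t(\cdot\mid Y)=p^s(\cdot\mid T^*Y)$. Apply the Lipschitz bounds and (4). ∎

*Proof of Proposition 6.* Since $d\ge2$, there is a nonzero smooth field $v$ with $\operatorname{div}(\rho v)=0$. Let $\Phi_r$ be its flow. The models $(\varphi_s,\varphi_t)=(\mathrm{id},\mathrm{id})$ and $(\Phi_r,\mathrm{id})$ have the same marginals. For small $r$ their strains are at most $Cr$, and their true correspondences are at mean distance at least $cr$. Take $r=\kappa_0/C$ and use the triangle inequality. ∎

*Proof of Corollary 7.* We may assume $r\le c\delta$, since otherwise the bound is trivial. Let $\hat{\mathcal E}$ be the empirical loss minus the population baseline $h_s+h_t-d\log(2\pi\delta^2)$.

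The right side in Lemma 11 is $C$-Lipschitz in $x$. For the encoders of that lemma, the two empirical code laws are within $Cr/\delta$ in $\mathrm{WS}_2$. By convexity of KL, the Jensen–Shannon divergence of their noisy versions is $O(r^2/\delta^2)$. So every empirical $\varepsilon$-minimizer has
$$\hat{\mathcal E}\le C(\kappa^2+\delta^2+r/\delta)+\varepsilon .$$

Since $\mathbb P^a$ has no atoms, there is a map $P_a$ pushing it to $\hat{\mathbb P}^a$ with $\mathbb E|X_a-P_aX_a|^2\le2r^2$. Use $G_a\circ P_a$ as population encoders, with the same decoders. Their code laws, rates and divergence equal the empirical ones. Apply $|z+z'|^2\ge(1-\lambda)|z|^2-|z'|^2/\lambda$ with $\lambda=r/\delta$ to the reconstruction errors. By (7),
$$\mathcal E\le\hat{\mathcal E}+C(r/\delta)(1+\eta).$$
Absorbing the last term gives $\eta\le C(\delta^2+\kappa^2+\varepsilon+r/\delta)$. Now apply (20) and the Lipschitz continuity of $T^*$. ∎

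## E Proof of Theorem 8

Write $\Sigma=(e^{-2l_s/d}+e^{-2l_t/d})/2$ and
$$\Gamma(l_s,l_t)=l_s+l_t+d\log\Sigma=d\log\cosh\frac{l_s-l_t}{d}.$$

*Lower bound.* Conditionally on $W_a=w$, let $l_a$, $v_a$ and $i$ be the means of

$$\log p_a(X_a),\qquad\theta|X_a-F_aw|^2,\qquad\log\frac{\gamma(w-G_aX_a)}{\mu_a(w)}+\frac d2\log(2\pi\delta^2).$$

The last mean depends only on $\nu_a$, so it is the same for both domains. With $W\sim\mu_s=\mu_t$,
$$\mathcal E=\mathbb E[2i+l_s+l_t+v_s+v_t].$$

Put $\lambda_a=e^{-2l_a/d}/\Sigma$, so that $\lambda_s+\lambda_t=2$. For each $w$, Jensen's inequality with (5) and (6) at resolution $\sqrt{\lambda_a}\,\delta$ gives
$$i+l_a+\tfrac d2\log\lambda_a+v_a/\lambda_a\ge-C\delta^2 .$$
Multiply by $\lambda_a$ and add. This gives $2i+v_s+v_t\ge d\log\Sigma-C\delta^2$, that is,

$$\mathcal E\ge\mathbb E\,\Gamma(l_s(W),l_t(W))-C\delta^2.\tag{21}$$

If $\mathcal E$ stays bounded, (7) shows that $l_a(W_a)$ is within $C\delta$ in mean of both $\log p_a(\pi_aF_aW_a)$ and $\log p_a(X_a)$. So $(l_s(W),l_t(W))$ has the same limit laws as $(\log p_s(TY),\log p_t(Y))$, and each limit is a coupling of the two log-density laws.

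The cost $\Gamma$ is a strictly convex function of $l_s-l_t$. The quantile coupling is therefore its unique optimal coupling [21, Chapter 2], and it has cost $\mathcal E^*$. Both assertions follow from (21) once we show that $\limsup_{\delta\to0}\inf\mathcal E\le\mathcal E^*$.

*Upper bound: cutting into cubes.* Fix a small $\beta>0$. Every point of $\mathcal X^a$ has a neighborhood with a $(1+\beta)$-Lipschitz parametrization in which $\mathbb P^a$ has a constant density $e^l$, and on which $|\log p_a-l|\le\beta$. To see this, take normal coordinates, in which the density is some $q$ with $q(0)=e^l$, and replace $z_1$ by $e^{-l}\int_0^{z_1}q$.

Up to a null set, partition $\mathcal X^a$ into finitely many open subsets of such charts. Tile each by coordinate cubes of side $(\omega e^{-l})^{1/d}$, which have mass exactly $\omega$. For small $\omega$ we can keep $n$ whole cubes in each domain, leaving a remainder of mass $\beta'=1-n\omega\le\beta$. Number the cubes in increasing order of their values $l=l_{a,j}$. As $\beta\to0$,
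$$\sum_j\omega\,\Gamma(l_{s,j},l_{t,j})\to\mathcal E^* .$$

In both domains, encode cube $j$ by scaling it onto the same $d$-dimensional cube of $\mathbb R^m$, of side $L_j=\omega^{1/d}\Sigma_j^{1/2}/\delta$. Decode by projecting onto that cube and inverting.

*The remainder.* Composing a Peano curve with an exponential map gives a $1/d$-Hölder surjection $[0,1]\to\mathcal X^a$. Assign each point to its first preimage. Split $[0,1]$ into $k=\lceil\delta^{-d}\rceil$ intervals $I_i$, each carrying remainder mass $\beta'/k$. Encode the $i$th piece of both domains by one common point, and decode to a point of that piece. Since $d\ge2$, the total squared error on these pieces is at most
$$C(\beta'/k)\sum_i|I_i|^{2/d}\le C\beta'\delta^2 .$$

*Computing the loss.* The two code laws are equal. For each $\delta$, place the finitely many code pieces so far apart that misidentifying a piece adds $o(1)$ to the loss. If $J$ is the index of the piece, then $I(X_a;W_a)\le H(J)+I(X_a;W_a\mid J)$.

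On cube $j$, the conditional information is $d\log L_j-\frac d2\log(2\pi e)+o(1)$ as $\delta\to0$. The two weighted reconstruction errors on this cube sum to at most
$$\sum_a\frac{(1+\beta)^2(\omega e^{-l_{a,j}})^{2/d}\,d}{2\delta^2L_j^2}=(1+\beta)^2d .$$
Add the two contributions $-\omega\log\omega$ from $H(J)$ and subtract the baseline. Cube $j$ then contributes at most $\omega\big(\Gamma(l_{s,j},l_{t,j})+C\beta+o(1)\big)$ to $\mathcal E$.

The remainder contributes at most
$$2\beta'\log(k/\beta')+\beta'd\log(2\pi\delta^2)+C\beta'\le C\beta\log(1/\beta).$$
Let $\delta\to0$ and then $\beta\to0$. ∎

## F Proof of Theorem 9

*The model.* Choose closed caps $K_0\subset\operatorname{int}K_1$ centered at the pole $e_1$, inside the open hemisphere. Let $\rho$ be a constant plus $d+1$ disjoint radial bumps of distinct heights. Place the bumps outside $K_1\cup-K_1$, with linearly independent centers. A $\rho$-preserving isometry fixes these centers, so it is the identity. Choose the caps large and the bumps small, so that $\rho(K_0\cup-K_0)\ge1-\beta/4$.

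Let $b$ be a smooth odd function supported in $K_1\cup-K_1$, with $b\ge0$ on $K_1$ and $b=1$ on $K_0$. On $\mathcal X^s=\mathcal X^t=S^d$, set
$$p_s=\rho(1+\sigma b),\qquad p_t=\rho(1-\sigma b).$$
Following Moser [22], solve $\operatorname{div}\nabla g=\rho b$, and integrate the field $-\nabla g/(\rho(1+rb))$ from time $r=0$ to $r=\pm\sigma$. This gives diffeomorphisms with $(\varphi_a)_\#\rho=p_a$ and $\|\varphi_a-\mathrm{id}\|_{C^3}\le C\sigma$. Take $\sigma=c_1\kappa_0$ with $c_1$ small, so that $\kappa\le\kappa_0$.

*Part 1.* For any $r>0$, an error requires that $T^*Y$ is within $r$ of the source decision boundary or that $d_s(TY,T^*Y)\ge r$. The error rate is thus at most $Cr+\mathbb E\,d_s(TY,T^*Y)/r$. Apply (4) and optimize $r$.

*A torn competitor.* Let $J(x)$ indicate $K_1\cup-K_1$. The map $y\mapsto(-1)^{J(y)}y$ pushes $\mathbb P^t$ to $\mathbb P^s$. For a very long vector $z$, set
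$$G_sx=x/\delta+J(x)z,\qquad G_ty=G_s\big((-1)^{J(y)}y\big).$$
Then $\nu_s=\nu_t$. The source decoder estimates $J$, subtracts $Jz$, multiplies by $\delta$ and projects to the sphere. The target decoder also multiplies by $(-1)^J$. As $|z|\to\infty$, both reconstruction errors tend to that of the untorn code $W^\circ=X_s/\delta+N$. Both rates are at most $I(X_s;W^\circ)+H(J\mid W^\circ)$.

Lemma 11, with content density $p_s$ and the identity view, shows that the untorn code has excess $O(\delta^2)$. This is uniform in $\sigma$, because $\log p_s$ is bounded in $C^2$.

Write $J=\mathbf 1_{f(X_s)\ge0}$ with $f(x)=|x_1|-\text{const}$. Predict $J$ by the logistic function of $f(\delta W^\circ)/\delta$. The cross-entropy of this predictor gives
$$H(J\mid W^\circ)\le\mathbb E\exp\big(|N_1|-|f(X_s)|/\delta\big)\le C\delta .$$
So the competitor has excess $O(\delta)$. It exchanges the caps and fixes the band between them, which also proves Remark 3.

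*Part 2.* Every $\varepsilon$-minimizer now has $\eta\le C(\delta+\varepsilon)$. If $Y\in\pm K_0$ and $TY\in\pm K_1$ with the same sign, then $|\log p_s(TY)-\log p_t(Y)|\ge\sigma/2$. By (3), this event has probability at most $C\sqrt\eta/\sigma$. That is at most $\beta/4$ when $\delta+\varepsilon\le c\kappa_0^2$.

The Wasserstein bound in (3) gives
$$\Pr(TY\notin K_1\cup-K_1)\le\beta/4+C\sqrt\eta\le\beta/2 .$$
Also $\Pr(Y\notin K_0\cup-K_0)\le\beta/4$. So with probability at least $1-\beta$, the points $Y$ and $TY$ lie in opposite caps. The maps $\varphi_a$ move points by only $O(\sigma)$, so the contents of these two points lie in opposite hemispheres. On this event $h\circ T$ predicts the wrong label. ∎
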